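# A sharp dimension threshold for posterior normality in generalized extreme value regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ independent generalized extreme value (GEV) responses whose location, log-scale and shape are linear in covariates, with $d$ coefficients in all. The true parameters lie in a compact set whose smallest shape is $\xi_*>-1/2$. The prior is locally flat, may be improper, and confines the shapes to a bounded interval. For designs with leverages $O(d/n)$, we prove that the posterior is asymptotically normal in total variation when $d=o(n^{\min(1/2,\,1+2\xi_*)})$, with a logarithmic loss at $\xi_*=-1/4$. For a constant shape below $-1/4$ and $d=o(n)$, this condition is also necessary for the classical normal approximation, for every such design. In a model of independent sites, no normal law approximates the posterior beyond the threshold, at any shape above $-1/2$. The dependence of the support on the parameters therefore begins to limit the dimension at shape $-1/4$, well inside the range usually called regular.

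**Keywords:** Bernstein–von Mises theorem; growing dimension; Laplace approximation; parameter-dependent support.

## 1 Introduction

Applications of the generalized extreme value (GEV) distribution seldom involve only three parameters. Location, scale and shape are modeled through trends, covariates and spatial effects (Davison et al., 2012), and the posterior is often replaced by a normal approximation (Chen et al., 2021), sometimes with substantial error (Chok, 2026). This paper determines how many coefficients such an approximation can accommodate.

For smooth likelihoods the question has been studied extensively. Ghosal (1999) and Spokoiny (2013) proved Bernstein–von Mises theorems in growing dimension $d$, under conditions at least as strong as $d^3=o(n)$. Katsevich (2023) reached $d^2=o(n)$, up to a model-dependent factor, for generalized linear and multinomial models. Supports that depend on the parameter have been studied in fixed dimension by Ibragimov and Has'minskii (1981), Smith (1985, 1994) and Chernozhukov and Hong (2004). Wang et al. (2026) treat sampling in high dimension when the constraint on the parameter does not depend on the data.

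For the GEV, Bücher and Segers (2017) established asymptotic normality of the maximum likelihood estimator (MLE) for shapes above $-1/2$. Zhang and Shaby (2021), the starting point of this work, proved posterior normality for identically distributed samples under priors that may be improper. Padoan and Rizzelli (2024) and Carl et al. (2025) obtained posterior limits for block maxima. With covariates, Bücher et al. (2025) proved consistency of the MLE, and Reverbel and Segers (2026) proved asymptotic normality in a Fréchet model with fixed support. In all of these works the dimension is fixed. We know of no posterior normality theorem for GEV regression in growing dimension.

We write $\vartheta=(\mu,\lambda,\xi)$ for the location, log-scale and shape. The GEV law $P_\vartheta$ is the law of $q(\vartheta,G)$, where $G$ is standard Gumbel and
$$q(\vartheta,g)=\mu+e^\lambda\int_0^g e^{\xi s}\,ds .$$
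Its log-density is
$$\ell(\vartheta,y)=-\lambda-(1+\xi)g-e^{-g},\qquad\text{where } q(\vartheta,g)=y,$$
and $\ell=-\infty$ outside the support. When $\xi<0$, the support has the upper endpoint $\beta(\vartheta)=\mu-e^\lambda/\xi$, and an observation falls within $t$ of it with probability of order $t^{1/|\xi|}$.

This exponent explains the threshold. With $d$ coefficients, each fitted endpoint is uncertain by about $(d/n)^{1/2}$. About $n(d/n)^{1/(2|\xi|)}$ observations lie that close to their endpoints, and each of them truncates the posterior. Their number tends to zero exactly when $d=o(n^{1+2\xi})$. For fixed $d$ this is the familiar restriction $\xi>-1/2$. For growing $d$ it is stricter than $d^2=o(n)$ as soon as $\xi<-1/4$.

## 2 Main results

Let $Y_i\sim P_{X_i\theta}$, $i=1,\dots,n$, be independent, with $\theta\in\mathbb R^d$. The nonrandom $3\times d$ matrices $X_i$ are block diagonal, so that location, log-scale and shape have separate coefficient vectors. Each of the three design matrices has full column rank. The dimension, design, prior and true value $\theta_0$ may all depend on $n$. Put
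$$h_i=\operatorname{tr}\Big\{X_i\Big(\sum_jX_j^\top X_j\Big)^{-1}X_i^\top\Big\},\qquad h=\max_ih_i .$$
Thus $h_i$ is the sum of three ordinary leverages, and $\sum_ih_i=d$. We call the design *balanced* if $h=O(d/n)$.

**Condition 1.** There are a constant $b\ge1$ and a compact set $\mathcal K\subset\mathbb R^2\times(-1/2,b)$, both fixed, such that $\vartheta_i=X_i\theta_0\in\mathcal K$ for all $i$. The smallest shape in $\mathcal K$ is denoted by $\xi_*$.

Let $L_n$ be the log-likelihood. Let $I_i=I(\vartheta_i)$ be the Fisher information of one observation, and put $J=\sum_iX_i^\top I_iX_i$.

**Condition 2.** The prior density $\pi$ vanishes outside $\Theta_n$, the set of $\theta$ for which all $n$ shapes lie in $[-b,b]$. The function
$$f(u)=\log\{\pi(\theta_0+J^{-1/2}u)/\pi(\theta_0)\}$$
is bounded above by $O(d)$. For each fixed $r$, it is Lipschitz on $\{|u|\le r\sqrt d\}$ with a constant tending to zero.

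When $hd\to0$, Condition 2 holds for the *flat prior* $\pi=1_{\Theta_n}$, which is the regression version of the improper prior $1/\text{scale}$. It then also holds for independent standard normal priors truncated to $\Theta_n$, provided the eigenvalues of $n^{-1}\sum_iX_i^\top X_i$ are bounded away from zero.

Define
$$\varepsilon_n=\sum_i\omega(h_i),\qquad
\omega(x)=\begin{cases}x^{1/(2|\xi_*|)},&\xi_*<-1/4,\\ x^2(1+|\log x|),&\xi_*=-1/4,\\ x^2,&\xi_*>-1/4.\end{cases}$$
We write $\Pi_n$ for the posterior and $\|\cdot\|_{\rm TV}$ for total variation. All probability statements are under $\theta_0$.

**Theorem 2.1.** *Assume Conditions 1 and 2, $hd\to0$ and $\varepsilon_n\to0$. Then $\Pi_n$ is almost surely proper for large $n$, and the following hold.*

*(i) In probability,*
$$\big\|\Pi_n-N\big(\theta_0+J^{-1}\nabla L_n(\theta_0),\,J^{-1}\big)\big\|_{\rm TV}\to0. \tag{2.1}$$

*(ii) There is a fixed $\eta>0$ such that, with probability tending to one, $L_n$ has a unique maximizer $\hat\theta$ over $\{\theta:\max_i|X_i\theta-\vartheta_i|\le\eta\}$. With $\hat J=-\nabla^2L_n(\hat\theta)$, we have $\|\Pi_n-N(\hat\theta,\hat J^{-1})\|_{\rm TV}\to0$ in probability.*

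*(iii) Under the flat prior,*
$$\int_{\Theta_n}e^{L_n(\theta)}d\theta=\{1+o_P(1)\}(2\pi)^{d/2}(\det\hat J)^{-1/2}e^{L_n(\hat\theta)}.$$

For a balanced design, both growth conditions follow from
$$d=o\big(n^{\min(1/2,\,1+2\xi_*)}\big)\ \text{ if }\xi_*\ne-\tfrac14,\qquad d^2\log n=o(n)\ \text{ if }\xi_*=-\tfrac14. \tag{2.2}$$
The next theorem shows that the exponent cannot be raised.

**Theorem 2.2.** *Assume Condition 1, and suppose that every shape in $\mathcal K$ equals $\xi_0$. Put $\Gamma_n=d/n^{\min(1/2,\,1+2\xi_0)}$.*

*(a) Let $\xi_0\le-1/4$. Take any balanced design with $d=o(n)$ and $\liminf\Gamma_n>0$. Then, with probability bounded away from zero, the normal law in (2.1) gives mass bounded away from zero to parameters of likelihood zero. In particular, (2.1) fails for every prior.*

*(b) Let $\xi_0>-1/2$ be arbitrary. Consider $S$ sites with $T\to\infty$ observations each and three free parameters per site, so that $n=ST$ and $d=3S$. Suppose that the true parameter is the same at all sites and that the prior is flat. Let $D_n$ be the infimum of $\|\Pi_n-Q\|_{\rm TV}$ over all normal laws $Q$ on $\mathbb R^d$. If $\liminf\Gamma_n>0$, then $D_n$ does not tend to zero in probability. If $\Gamma_n\to\infty$, then $D_n\to1$ in probability.*

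For constant $\xi_0<-1/4$, the flat prior and any balanced design with $d=o(n)$, statement (2.1) is therefore equivalent to $d=o(n^{1+2\xi_0})$. In the model of part (b) with $\xi_0\neq-1/4$, some normal approximation is valid if and only if $\Gamma_n\to0$. This means $S=o(T)$ when $\xi_0>-1/4$, but $S=o(T^{1/2})$ when $\xi_0=-1/3$.

Section 3 gives conditions for posterior normality that tolerate a nearby support boundary. Section 4 verifies them, and Section 5 proves Theorem 2.2. The technical estimates are in the appendices. Throughout, $c$ and $C$ are positive constants independent of $n$ that may change from line to line. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor.

## 3 Sufficient conditions for posterior normality in growing dimension

Zhang and Shaby (2021) use the conditions of Chen (1985), which require the Hessian to be nearly constant near the mode. Katsevich (2023) likewise controls the Hessian throughout a ball of radius of order $\sqrt d$ in standardized coordinates. For a balanced design and constant $\xi<0$, an endpoint can move by order $d/\sqrt n$ within that ball, while the smallest gap between an observation and its endpoint has order $n^{\xi}$. The ball thus contains points of zero likelihood once $d\gg n^{1/2+\xi}$, the square root of $n^{1+2\xi}$. The following lemma needs two-sided control only at typical points.

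**Lemma 3.1.** *Let $\Pi_n$ be random probability measures on $\mathbb R^d$, and let $\gamma_n$ be normal laws with random means and identity covariance. Suppose that on a set $B_n$ the density of $\Pi_n$ with respect to $\gamma_n$ is proportional to $e^{F_n}$. Suppose also that there are random Borel sets $A_n\subset B_n$ and numbers $\delta_n\to0$ such that:*

- *(C1) $\gamma_n(A_n)\to1$ in probability, and $|F_n|\le\delta_n$ on $A_n$;*
- *(C2) with probability tending to one, $F_n(u)\le C+\operatorname{dist}(u,A_n)^2/8$ for all $u\in B_n$;*
- *(C3) $\Pi_n(B_n)\to1$ in probability.*

*Then $\int_{B_n}e^{F_n}d\gamma_n\to1$ and $\|\Pi_n-\gamma_n\|_{\rm TV}\to0$ in probability.*

*Proof.* Maurey's (1991) inequality states that $\int e^{\operatorname{dist}(u,A)^2/4}d\gamma_n\le1/\gamma_n(A)$ for every Borel set $A$. By (C2) and Cauchy–Schwarz, with probability tending to one,
$$\int_{B_n\setminus A_n}e^{F_n}d\gamma_n\le C\{\gamma_n(A_n^c)/\gamma_n(A_n)\}^{1/2}.$$
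With (C1), this gives $\int|1_{B_n}e^{F_n}-1|\,d\gamma_n\to0$ in probability. Condition (C3) completes the proof. ∎

Condition (C1) is a quadratic approximation at typical points. Condition (C2) prevents the remaining points from carrying posterior mass. It is one-sided, so it allows $F_n=-\infty$. Condition (C3) concerns the whole parameter space, as does the third condition of Chen (1985).

## 4 Proof of posterior normality for GEV regression

### 4.1 Local behavior of the likelihood

For $\xi>-1/2$, the score has mean zero, and $I(\vartheta)$ equals both its covariance and the expected negative Hessian. This matrix is continuous in $\vartheta$ and positive definite (Smith, 1985; Bücher and Segers, 2017). Put $u=J^{1/2}(\theta-\theta_0)$ and $V_i=X_iJ^{-1/2}$. Then
$$\sum_iV_i^\top I_iV_i=\mathrm{Id},\qquad \|V_i\|^2\asymp h_i,\qquad \sum_i|V_iu|^2\asymp|u|^2. \tag{4.1}$$
Observations with $h_i=0$ play no role and are discarded. We regard $\Pi_n$ and $\Theta_n$ as expressed in the coordinate $u$.

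Set $\alpha=1/|\xi_*|$ if $\xi_*\le-1/4$. Otherwise fix $\alpha>4$ with $\xi_*\ge-1/\alpha$. In both cases $\alpha>2$.

**Lemma 4.1.** *For $\vartheta\in\mathcal K$ and $y=q(\vartheta,g)$, let $M=e^{g/\alpha}$ if $g\ge0$ and $M=e^{2(b+1)|g|}$ if $g<0$. There is $\eta_0>0$ such that, uniformly over $\mathcal K$:*

*(a) $\|\nabla^k\ell(\vartheta+v,y)\|\le CM^k$ for $1\le k\le4$ and $|v|\le\eta_0/M$;*

*(b) $\ell(\vartheta+v,y)-\ell(\vartheta,y)\le CM|v|$ for $|v|\le\eta_0$;*

*(c) $P_\vartheta(M>t)\le Ct^{-\alpha}$.*

*Proof.* See Appendix A. ∎

Let $M_i$ be the value of $M$ at $(\vartheta_i,Y_i)$. Put $m_i=h_i^{1/2}M_i$ and $\chi_i=1\{m_i\le1\}$. Integrating the tail bound (c) gives, for $h\le1$,
$$EM_i^2\le C,\qquad E\min(m_i^2,m_i^4)\le C\omega(h_i). \tag{4.2}$$

Write $\ell_i(v)=\ell(\vartheta_i+v,Y_i)$, $\psi_i=\nabla\ell_i(0)$ and $\Delta=\sum_iV_i^\top\psi_i$, so that $E|\Delta|^2=d$. The likelihood ratio $Z(u)=e^{L_n(\theta)-L_n(\theta_0)}$ satisfies
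$$\log Z(u)=u^\top\Delta-\tfrac12|u|^2+R(u),\qquad R(u)=\sum_iR_i(V_iu),$$
where $R_i(v)=\ell_i(v)-\ell_i(0)-\psi_i^\top v+\frac12v^\top I_iv$. We also need truncated versions of $\Delta$ and $R$:
$$a_i=\chi_i\psi_i-E\chi_i\psi_i,\qquad \tilde\Delta=\sum_iV_i^\top a_i,\qquad \tilde R(u)=\sum_i\tilde R_i(V_iu),$$
$$\tilde R_i(v)=\tfrac12v^\top\{\chi_i\nabla^2\ell_i(0)+I_i\}v+\tfrac16\chi_i\nabla^3\ell_i(0)[v,v,v].$$
Let $W\sim N(0,\mathrm{Id})$ be independent of the data. The next two lemmas assume Condition 1 and $\varepsilon_n\to0$, which implies $h\to0$.

**Lemma 4.2.** *Let $U$ be either $\tilde\Delta$ or $\tilde\Delta+W$, and put $\varrho_i=M_i(|V_iU|+h_i^{1/2})$.*

*(a) With probability tending to one, all $\chi_i$ equal one. Moreover, $|\Delta-\tilde\Delta|=o_P(1)$.*

*(b) $\sum_i\varrho_i^4=o_P(1)$, and $E\|\nabla^k\tilde R(U)\|^2\le C\varepsilon_n$ for $k=1,2,3$.*

*(c) The function $R-\tilde R$, its gradient, its Hessian and the trace of its Hessian are all $o_P(1)$, uniformly over $|u-U|\le1$.*

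**Lemma 4.3.** *There is $\eta>0$ such that, with probability tending to one,*
$$R(u)\le R(u')+\nabla R(u')^\top(u-u')+|u-u'|^2/32$$
*for all $u,u'$ with $\max_i|V_iu|\le\eta$ and $\max_iM_i|V_iu'|\le\eta$.*

Both lemmas are proved in Appendix B. In Lemma 4.3 only $u'$ has to keep away from the boundary of the support.

### 4.2 Concentration of the posterior distribution

The next result does not require $\varepsilon_n\to0$. For balanced designs it covers all $d=o(\sqrt n)$, including dimensions at which (2.1) fails.

**Proposition 4.4.** *Assume Condition 1 and $hd\to0$. There is a constant $C_0$ such that, for large $n$ and $C_0\sqrt d\le r\le h^{-1/2}$,*
$$E\Big(\int_{\Theta_n\cap\{|u|\ge r\}}Z\,du\Big)^{1/2}\le Ce^{-cr^2}. \tag{4.3}$$
*In addition,*
$$\int_{|u|\le2\sqrt d}Z\,du\ge e^{-O_P(d)}. \tag{4.4}$$
*Under Condition 2, the posterior is almost surely proper for large $n$, and $\Pi_n(|u|>r_n)\to0$ in probability whenever $r_n^2/d\to\infty$.*

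*Proof.* See Appendix C. ∎

### 4.3 Completion of the proof

*Proof of Theorem 2.1.* Choose $r_n$ with $r_n^2/d\to\infty$ so slowly that $hr_n^2\to0$ and the Lipschitz constant of $f$ on $B_n=\{|u|\le r_n\}$ tends to zero. Let $\gamma_n=N(\Delta,\mathrm{Id})$. Proposition 4.4 gives (C3).

Take $U=\tilde\Delta+W$. Its law given the data is within $o_P(1)$ of $\gamma_n$ in total variation. Put
$$c_n=E_W\tilde R(U)=\tilde R(\tilde\Delta)+\tfrac12\operatorname{tr}\nabla^2\tilde R(\tilde\Delta).$$
The Gaussian Poincaré inequality and Lemma 4.2(b) give
$$E\{\tilde R(U)-c_n\}^2\le E|\nabla\tilde R(U)|^2\to0.$$
By Lemma 4.2, $R(U)-c_n$, $\nabla R(U)$ and $\max_iM_i|V_iU|$ therefore tend to zero in probability. Extend $f$ from $B_n$ to $\mathbb R^d$ with the same Lipschitz constant. The Poincaré inequality also gives $f(U)-\bar f_n=o_P(1)$, where $\bar f_n=E_Wf(U)$.

Set $F_n=R+f-c_n-\bar f_n$. If $\delta_n\to0$ slowly enough, then (C1) holds for
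$$A_n=\{u\in B_n:\ |F_n(u)|\le\delta_n,\ |\nabla R(u)|\le1,\ \max_iM_i|V_iu|\le\eta\}.$$
For large $n$, every $u\in B_n$ satisfies $\max_i|V_iu|\le\eta$. Lemma 4.3 then gives, for $u\in B_n$ and $u'\in A_n$,
$$F_n(u)\le1+2|u-u'|+|u-u'|^2/32\le C+|u-u'|^2/8 .$$
This is (C2), and (i) follows from Lemma 3.1.

For (ii), apply Lemma 4.2 with $U=\tilde\Delta$. Since $\tilde R$ is cubic, $\|\nabla^2R\|=o_P(1)$ uniformly on the unit ball around $\tilde\Delta$. Also $\nabla\log Z(\tilde\Delta)=o_P(1)$. Hence $\log Z$ has a stationary point $\hat u=\Delta+o_P(1)$, and $\max_iM_i|V_i\hat u|=o_P(1)$. Lemma 4.3 with $u'=\hat u$ yields
$$\log Z(u)\le\log Z(\hat u)-\tfrac{15}{32}|u-\hat u|^2\qquad\text{whenever }\max_i|V_iu|\le\eta,$$
so $\hat u$ is the unique maximizer. Put $H=\nabla^2R(\hat u)$, so that $J^{-1/2}\hat JJ^{-1/2}=\mathrm{Id}-H$. With probability tending to one, the total variation distance between $\gamma_n$ and $N(\hat u,(\mathrm{Id}-H)^{-1})$ is at most $C(|\hat u-\Delta|+\|H\|)$, which is $o_P(1)$.

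For (iii), Lemma 3.1 gives
$$\int_{\Theta_n}Z\,du=\{1+o_P(1)\}(2\pi)^{d/2}e^{|\Delta|^2/2+c_n}.$$
The gradient of the affine function $\operatorname{tr}\nabla^2\tilde R$ equals $2\{E_W\nabla\tilde R(\tilde\Delta+W)-\nabla\tilde R(\tilde\Delta)\}$, which is $o_P(1)$. Consequently
$$-\log\det(\mathrm{Id}-H)=\operatorname{tr}H+O_P(\|H\|^2)=\operatorname{tr}\nabla^2\tilde R(\tilde\Delta)+o_P(1).$$
Also $\log Z(\hat u)=|\Delta|^2/2+\tilde R(\tilde\Delta)+o_P(1)$. Substituting these two expressions and returning to the coordinate $\theta$ proves (iii). ∎

## 5 Sharpness of the threshold

### 5.1 Balanced designs

*Proof of Theorem 2.2(a).* Here $\alpha=1/|\xi_0|$. Put $\sigma=(d/n)^{1/2}$, so that $\sigma\to0$ and $n\sigma^\alpha\ge c$. Because the design is balanced, the set $\mathcal I=\{i:h_i\ge\sigma^2/2\}$ has at least $cn$ elements. Define
$$\mathcal E_i=\{\sigma\le\beta(\vartheta_i)-Y_i\le2\sigma\}.$$
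We have $\Pr(\mathcal E_i)\asymp\sigma^\alpha$, and $M_i\asymp1/\sigma$ on $\mathcal E_i$. Let $\bar P$ be the average over $i\in\mathcal I$ of the laws of the data conditional on $\mathcal E_i$. Its density with respect to the true law is $|\mathcal I|^{-1}\sum_{i\in\mathcal I}1_{\mathcal E_i}/\Pr(\mathcal E_i)$. By independence, the second moment of this density is at most $1+C/(n\sigma^\alpha)\le C$.

Fix $i\in\mathcal I$ and condition on $\mathcal E_i$. The contribution of $Y_i$ to $V_i\Delta$ is $O(h_i/\sigma)=O(\sigma)$. The other observations contribute a centered term with variance $O(\sigma^2)$. Thus $|V_i\Delta|\le C\sigma$ with conditional probability at least $1/2$.

All three components of $\nabla\beta(\vartheta_i)$ are bounded away from zero. The matrix $X_i(\sum_jX_j^\top X_j)^{-1}X_i^\top$ is diagonal with trace $h_i$. Hence $\nabla\beta(\vartheta_i)^\top V_iW$ is normal with variance of exact order $\sigma^2$. When $|V_i\Delta|\le C\sigma$ and $n$ is large, Taylor's formula shows that
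$$\beta\{\vartheta_i+V_i(\Delta+W)\}<\beta(\vartheta_i)-2\sigma\le Y_i$$
with $W$-probability at least $c$. In that case $Z(\Delta+W)=0$.

The event that $N(\Delta,\mathrm{Id})$ gives mass at least $c$ to $\{Z=0\}$ therefore has $\bar P$-probability at least $1/2$. By Cauchy–Schwarz, its true probability is bounded away from zero. ∎

### 5.2 Independent sites

Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$. Let $\Pi^{(s)}$ be the posterior at site $s$, and put $\kappa_s=1-\sup_Q\mathcal A(\Pi^{(s)},Q)$, where the supremum is over normal laws on $\mathbb R^3$.

**Lemma 5.1.** *In the setting of Theorem 2.2(b), for large $T$:*

*(a) if $\xi_0>-1/4$, then $\Pr(\kappa_1\ge c/T)\ge c$;*

*(b) if $\xi_0\le-1/4$, then $\Pr(\kappa_1\ge c)\ge cT^{1-\alpha/2}$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.2(b).* The posterior is the product of the $\Pi^{(s)}$, and the $\kappa_s$ are independent and identically distributed. Degenerate normal laws are singular to the posterior. A nondegenerate normal density on $\mathbb R^{3S}$ is a product of conditional normal densities, one for each site given the preceding sites. Integrating from the last site to the first gives $\mathcal A(\Pi_n,Q)\le\prod_s(1-\kappa_s)$. Hence
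$$D_n\ge1-\exp\Big(-\sum_s\kappa_s\Big).$$

If $\xi_0>-1/4$, then $\sum_s\kappa_s$ stochastically dominates $(c/T)\,\mathrm{Bin}(S,c)$, and $S/T\asymp\Gamma_n^2$. If $\xi_0\le-1/4$, it dominates $c\,\mathrm{Bin}(S,cT^{1-\alpha/2})$, and $ST^{1-\alpha/2}\asymp\Gamma_n^{\alpha/2}$. Both assertions follow. ∎

## 6 Discussion

Two obstructions limit the normal approximation. Above shape $-1/4$, the independent sites each contribute a small skewness, as they would in a smooth model. Below $-1/4$, a few observations close to their endpoints become decisive first.

Theorem 2.1 also has a frequentist consequence. Lemma 4.1 and Lindeberg's theorem show that $a_n^\top\Delta$ is asymptotically standard normal for any nonrandom unit vectors $a_n$. Under the assumptions of the theorem, equal-tailed credible intervals for any linear combination of the coefficients therefore have asymptotically nominal coverage.

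Several questions remain. Zhang and Shaby (2021) allow priors with unbounded shape and obtain almost sure convergence, whereas we bound the shape and prove convergence in probability. A logarithmic gap remains at $\xi=-1/4$. We have excluded all normal laws only in the model of independent sites. Finally, Theorem 2.2 concerns the joint posterior, and individual marginals can remain normal beyond the threshold.

## Appendix A. Bounds for one observation

*Proof of Lemma 4.1.* Part (c) follows from the Gumbel tails.

For (a), put $z=(y-\mu)e^{-\lambda}$. Then $1+\xi z=e^{\xi g}$ and $g=\int_0^1z(1+t\xi z)^{-1}dt$. Moreover,
$$ze^{-\xi g}=\int_0^ge^{-\xi s}ds,\qquad \partial_\xi g=-\int_0^g(g-s)e^{-\xi s}ds .$$
Hence $A=1+(1+|z|)e^{-\xi g}+|\partial_\xi g|$ is at most $Ce^{g/\alpha}$ for $g\ge0$, and at most $Ce^{b|g|}$ for $g<0$.

Perturb $\vartheta$ by a complex vector $v$ with $|v|\le c/A$, and mark perturbed quantities with a prime. We have $|\xi'z'-\xi z|\le C|v|(1+|z|)$, and $t/(1+t\xi z)\le e^{-\xi g}$ for $0\le t\le1$. For small $c$ it follows that $|1+t\xi'z'|\ge(1+t\xi z)/2$. Thus $g$ extends holomorphically. Its derivative in $z'$ is at most $2e^{-\xi g}$ in modulus, and its derivative in $\xi'$ is at most
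$$C\int_0^1\frac{t(1+z^2)}{(1+t\xi z)^2}\,dt\le C(e^{-\xi g}+|\partial_\xi g|).$$
Therefore $|g'-g|\le CA|v|$.

Let $M_0=M$ for $g\ge0$ and $M_0=M^{1/2}$ for $g<0$. The formula for $\ell$ gives
$$|\ell(\vartheta+v,y)-\ell(\vartheta,y)|\le CM_0|v|\qquad\text{for complex }|v|\le c/M_0. \tag{A.1}$$
Cauchy's estimates prove (a).

For (b), by (A.1) we may assume $c/M_0\le|v|\le\eta_0$. Densities with parameters near $\mathcal K$ are uniformly bounded, so the difference in (b) is at most $C(1+|g|+e^{-g})$. If $g<0$, this is at most $CM_0\le CM|v|$. If $g\ge0$ and $g|v|>1$, it is at most $Cg^2|v|\le CM|v|$.

There remains the case $g\ge0$ and $g|v|\le1$. We may suppose that $y=q(\vartheta+v,g')$ for some $g'$. Put $x=\max(g',0)$. Since $\ell(\vartheta+v,y)\le C-(1+\xi')x$, the difference is at most $C+C(g-x)_+$. If $x<g$, then $q(\vartheta+v,x)\ge q(\vartheta,g)$, and so
$$e^\lambda\int_x^ge^{\xi s}ds\le q(\vartheta+v,x)-q(\vartheta,x)\le C|v|\Big\{1+\int_0^x(1+s)e^{\xi s}ds\Big\}.$$
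For $\xi\ge0$, divide by $e^{\xi x}$ to obtain $g-x\le C|v|(1+g)^2$. For $\xi<0$, divide by $e^{\xi g}$ to obtain
$$g-x\le C|v|\Big\{e^{g/\alpha}+\int_0^g(1+s)e^{(g-s)/\alpha}ds\Big\}.$$
Both bounds are at most $CM|v|$. Since $M|v|\ge c$, this proves (b). ∎

## Appendix B. Local estimates

The last relation in (4.1) implies that, for tensors $t_i$ whose first index has dimension three,
$$\Big\|\sum_iV_i^\top t_i\Big\|^2\le C\sum_i\|t_i\|^2. \tag{B.1}$$
It also gives $\sum_j\|V_iV_j^\top\|^2\le Ch_i$. We abbreviate $\omega(h_i)$ to $\omega_i$.

*Proof of Lemma 4.2.* By (4.2), $\Pr(\chi_i=0)\le C\omega_i$, and
$$|E\chi_i\psi_i|^2=|E(1-\chi_i)\psi_i|^2\le C\omega_i.$$
When all $\chi_i$ equal one, $\Delta-\tilde\Delta=\sum_iV_i^\top E\chi_i\psi_i$. Now (B.1) proves (a).

For (b), put $\nu_i=\chi_im_i+h_i^{1/2}\le2$. By (4.2) and Cauchy–Schwarz,
$$E\nu_i^2\le Ch_i,\qquad E\nu_i^4\le C\omega_i,\qquad E\nu_i^3\le C(h_i\omega_i)^{1/2}.$$
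Write $V_iU=v_i+w_i$, where $w_i=V_iV_i^\top a_i$ and $v_i$ is independent of $Y_i$. Then $|w_i|\le Ch_i^{1/2}\nu_i$. The independent centered terms $V_iV_j^\top a_j$ are bounded by $Ch_i^{1/2}$, and their total variance is at most $Ch_i$. By Bernstein's inequality, $s_i=1+h_i^{-1/2}|v_i|$ has uniformly bounded moments of every order. It is independent of $Y_i$, and $\chi_i\varrho_i\le C\nu_is_i$. Thus $E\sum_i\chi_i\varrho_i^4\le C\varepsilon_n$, which with (a) gives the first assertion of (b).

Fix $k\in\{1,2,3\}$, and let $\zeta_i$ be the $k$th derivative of $u\mapsto\tilde R_i(V_iu)$ at $U$. The quadratic and cubic coefficients of $\tilde R_i$ are bounded by $C\nu_i^2/h_i$ and $C\nu_i^3/h_i^{3/2}$, respectively. Hence $\|\zeta_i\|\le C\nu_i^2s_i^2$ and $E\|\zeta_i\|^2\le C\omega_i$.

Let $E_i$ denote integration over $Y_i$ alone. Given $W$, the tensor $\zeta_i$ is a sum of terms that each depend on $Y_i$ and at most two other observations. In the orthogonal decomposition of Hoeffding (1948), $\zeta_i-E_i\zeta_i$ therefore has components only on index sets that contain $i$ and have at most three elements. Each such set occurs for at most three values of $i$, so
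$$E\Big\|\sum_i(\zeta_i-E_i\zeta_i)\Big\|^2\le3\sum_iE\|\zeta_i\|^2\le C\varepsilon_n .$$

To bound $E_i\zeta_i$, use the information identity and (4.2):
$$h_i\|E\{\chi_i\nabla^2\ell_i(0)+I_i\}\|\le CE(1-\chi_i)m_i^2\le C\min(h_i,\omega_i).$$
Every other term of $h_i^{k/2}\nabla^k\tilde R_i(v_i+w_i)$ contains either $w_i$ or the cubic coefficient, and is bounded by $C\nu_i^3s_i^2$. Hence
$$h_i^{k/2}\|E_i\nabla^k\tilde R_i(v_i+w_i)\|\le Cs_i^2(h_i\omega_i)^{1/2}.$$
It follows that $E_i\zeta_i=V_i^\top t_i$ with $\|t_i\|\le Cs_i^2\omega_i^{1/2}$. By (B.1), $E\|\sum_iE_i\zeta_i\|^2\le C\varepsilon_n$. This completes (b).

For (c), with probability tending to one all $\chi_i$ equal one and $M_i|V_iu|\le C\varrho_i\le\eta_0$ for all $i$ and all $|u-U|\le1$. By Taylor's formula and Lemma 4.1(a), the $k$th derivative of $u\mapsto(R_i-\tilde R_i)(V_iu)$ then has norm at most
$$Ch_i^{k/2}M_i^4|V_iu|^{4-k}\le C\varrho_i^4,\qquad k=0,1,2.$$
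Its Hessian has rank at most three, so the trace obeys the same bound. Summing over $i$ proves (c). ∎

*Proof of Lemma 4.3.* Let $\eta\le\eta_0/4$. Put $v=V_iu$, $v'=V_iu'$, $w=v-v'$ and
$$b_i=R_i(v)-R_i(v')-\nabla R_i(v')^\top w .$$
If $M_i|w|\le\eta_0/2$, Lemma 4.1(a) gives $b_i\le CM_i^2|w|^2$. Otherwise, parts (a) and (b) of that lemma give
$$\ell_i(v)-\ell_i(v')-\nabla\ell_i(v')^\top w\le C(1+M_i|w|),$$
and again $b_i\le CM_i^2|w|^2$. The constant does not depend on $\eta$. If $M_i\le K$ and $\eta\le\eta_0/K$, Taylor's formula gives the sharper bound
$$b_i\le\tfrac12w^\top\{\nabla^2\ell_i(0)+I_i\}w+CK^3\eta|w|^2 .$$

Define
$$Q_i=\chi_i\big[\tfrac12\{\nabla^2\ell_i(0)+I_i\}1\{M_i\le K\}+CM_i^21\{M_i>K\}\,\mathrm{Id}_3\big],\qquad Q=\sum_iV_i^\top Q_iV_i .$$
When all $\chi_i$ equal one,
$$\sum_ib_i\le(u-u')^\top Q(u-u')+CK^3\eta|u-u'|^2 .$$
For large $n$, $M_i\le K$ implies $\chi_i=1$. The information identity then gives $\|EQ_i\|\le CEM_i^21\{M_i>K\}\le CK^{2-\alpha}$. By (4.1), $EQ$ has operator norm at most $CK^{2-\alpha}$. Independence gives
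$$E\|Q-EQ\|^2\le C\sum_iE\chi_im_i^4\le C\varepsilon_n .$$
Choosing first $K$ large and then $\eta$ small completes the proof. ∎

## Appendix C. Integration over the whole parameter space

We use tests and coverings in the manner of Le Cam (1973), together with the square-root moments of Ibragimov and Has'minskii (1981). Because the prior may be improper, the errors of the tests must decay polynomially at infinity.

**Lemma C.1.** *Let $\vartheta\in\mathcal K$, and suppose that $\vartheta+v$ has shape in $[-b,b]$. There is a positive function $\varphi$ on $\mathbb R$ such that*
$$E_\vartheta\varphi\le(1+|v|^2)^{-c},\qquad E_{\vartheta+v+w}\varphi^{-1}\le\exp\{C(1+|v|^2)^2|w|^2\}$$
*for all $w$ for which $\vartheta+v+w$ has shape in $[-b,b]$.*

*Proof.* Let $Y^\circ\sim P_{(0,0,\xi)}$ with $|\xi|\le b$. Uniformly in $\xi$,
$$\Pr(|Y^\circ|>t)\le Ct^{-1/b},\qquad \sup_y\Pr(|Y^\circ-y|\le t)\le Ct^{1/b}. \tag{C.1}$$
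The first bound follows from $|Y^\circ|\le e^{b|G|}/b$. The second follows from boundedness of the density when $\xi\ge-1$. For $\xi<-1$, it follows by writing $Y^\circ=(1-(e^{-G})^{|\xi|})/|\xi|$, where $e^{-G}$ is standard exponential.

First suppose that $x=|v|$ exceeds a large constant $x_0$. Let $\mu'$ be the location of $\vartheta+v$, and put
$$H=\{y:|y|\ge x^{1/2}\}\cup\{y:|y-\mu'|\le2/x\}.$$
Then $P_\vartheta(H)\le Cx^{-1/(2b)}$. We claim that $P_{\vartheta+v+w}(H^c)\le Cx^{-1/(4b)}$ whenever $|w|\le1/x$. There are three cases, according to the scale $\tau$ of $\vartheta+v+w$.

- If $\tau\ge x^{3/4}$, apply the second bound in (C.1) to the interval $|y|<x^{1/2}$.
- If $\tau\le x^{-2}$, apply the first bound to $\{|y-\mu'|>2/x\}$.
- Otherwise the log-scale is $O(\log x)$, so the location is at least $x/2$ in modulus. Then $|Y|<x^{1/2}$ forces $|Y^\circ|\ge x^{1/4}/4$, and the first bound applies.

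Put $a=1/(8b)$, and let $\varphi=x^a$ on $H$ and $\varphi=x^{-a}$ elsewhere. For large $x_0$, we have $E_\vartheta\varphi\le2x^{-a}$, and $E_{\vartheta+v+w}\varphi^{-1}\le1$ when $|w|\le1/x$. When $|w|>1/x$, the bound $\varphi^{-1}\le x^a\le e^{x^2}$ suffices.

Now suppose that $|v|\le x_0$. The map $\vartheta\mapsto(q(\vartheta,j))_{j=-1,0,1}$ has a smooth inverse on increasing triples, because $\mu=q(\vartheta,0)$ and $e^\xi$ is the ratio of the two successive spacings. For some $j$, the point $y^*=q(\vartheta+v,j)$ therefore differs from $q(\vartheta,j)$ by at least $c|v|$. The density of $P_\vartheta$ is bounded below near $q(\vartheta,j)$. Thus one of the two half-lines $H$ determined by $y^*$ satisfies
$$s:=P_{\vartheta+v}(H)-P_\vartheta(H)\ge c|v|.$$
Also $|P_{\vartheta+v+w}(H)-P_{\vartheta+v}(H)|\le C|w|$, since $y^*$ is uniformly interior to the support of $P_{\vartheta+v}$. Take $\varphi=\exp[s\{1_H-P_\vartheta(H)-s/2\}]$. Hoeffding's lemma gives
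$$E_\vartheta\varphi\le e^{-3s^2/8},\qquad E_{\vartheta+v+w}\varphi^{-1}\le e^{-3s^2/8+Cs|w|}\le e^{C|w|^2}.\qquad∎$$

*Proof of Proposition 4.4.* Put $\Lambda=\Lambda(\rho)=h^{-1}\log(1+h\rho^2)$. Consider the shell $\mathcal S_\rho=\Theta_n\cap\{\rho\le|u|<2\rho\}$, where $\rho\ge r$. For $u_0\in\mathcal S_\rho$ we have $|V_iu_0|^2\le Ch\rho^2$. Concavity of the logarithm and (4.1) give
$$\sum_i\log(1+|V_iu_0|^2)\ge c\Lambda .$$

Let $\Phi=\prod_i\varphi_i(Y_i)$, where $\varphi_i$ is supplied by Lemma C.1 for $\vartheta_i$ and $v=V_iu_0$. Then $E\Phi\le e^{-c\Lambda}$. For $u\in\Theta_n$,
$$E\{Z(u)/\Phi\}\le E_u\Phi^{-1}\le\exp\{C(1+h\rho^2)^2|u-u_0|^2\}.$$
Let $\mathcal C$ be the part of $\mathcal S_\rho$ within distance $\delta=c_1\rho(1+h\rho^2)^{-3/2}$ of $u_0$. Since $\rho^2/(1+h\rho^2)\le\Lambda$, the last exponent is at most $Cc_1^2\Lambda$ on $\mathcal C$. For small $c_1$, Cauchy–Schwarz yields
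$$E\Big(\int_{\mathcal C}Z\,du\Big)^{1/2}\le\Big(E\Phi\int_{\mathcal C}E\{Z(u)/\Phi\}\,du\Big)^{1/2}\le e^{-c\Lambda}\operatorname{vol}(\mathcal S_\rho)^{1/2}.$$

The shell is covered by at most $(5\rho/\delta)^d\le C^de^{3dh\Lambda/2}$ such cells. Its volume is at most
$$(C\rho^2/d)^{d/2}\le(C\Lambda/d)^{d/2}e^{dh\Lambda/2}.$$
We have $dh\to0$ and $\Lambda\ge r^2/2\ge C_0^2d/2$. For large $C_0$ and $n$, subadditivity of the square root therefore gives
$$E\Big(\int_{\mathcal S_\rho}Z\,du\Big)^{1/2}\le e^{-c\Lambda(\rho)}.$$
The increment $\Lambda(2\rho)-\Lambda(\rho)$ increases with $\rho$, and it is at least $\Lambda(r)$ at $\rho=r$. Hence $\Lambda(2^kr)\ge(k+1)r^2/2$. Summing over dyadic shells proves (4.3).

For (4.4), let $\mathcal D$ be the set of $u$ with $|u|\le2\sqrt d$ such that, for all $i$, each coordinate of $V_iu$ is at most $\eta_0/(2M_i)$ in modulus. On $\mathcal D$, Lemma 4.1(a) gives
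$$\log Z(u)\ge u^\top\Delta-\tfrac12u^\top Qu,\qquad Q=C\sum_iM_i^2V_i^\top V_i .$$
Put $\gamma_Q=N(0,(\mathrm{Id}+Q)^{-1})$. Since $\mathcal D$ is symmetric and $\cosh\ge1$,
$$\int_{\mathcal D}Z\,du\ge\det(\mathrm{Id}+Q)^{-1/2}\gamma_Q(\mathcal D)\ge e^{-\operatorname{tr}Q/2}\gamma_Q(\mathcal D).$$
Under a centered normal law, the probability of an intersection of symmetric convex sets is at least the product of their probabilities (Royen, 2014). The ball defining $\mathcal D$ has $\gamma_Q$-probability at least $3/4$. Each slab associated with $i$ has probability at least $e^{-Cm_i^2}$, because $\Pr(|N(0,1)|\le1/x)\ge e^{-Cx^2}$ for all $x>0$. Thus
$$\int_{\mathcal D}Z\,du\ge\tfrac34\exp\Big(-C\sum_im_i^2\Big),$$
and $E\sum_im_i^2\le Cd$ proves (4.4).

Finally, $EZ(u)\le1$, so the integral of $Z$ over a bounded set is almost surely finite. Condition 2 gives $f\le Cd$ everywhere and, for large $n$, $f\ge-\sqrt d$ on $\{|u|\le2\sqrt d\}$. Propriety and concentration follow from (4.4) and from (4.3) with $r=\min(r_n,h^{-1/2})$. ∎

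## Appendix D. Distance from normality at one site

*Proof of Lemma 5.1.* Let $\vartheta_0=(\mu_0,\lambda_0,\xi_0)$ be the true parameter. Put $\sigma=T^{-1/2}$, and use the coordinate $t=(\vartheta-\vartheta_0)/\sigma$. Theorem 2.1 and Proposition 4.4 apply to a single site, with $d=3$.

*(a)* Here $EM_i^4<\infty$. Lemma 4.1 and the law of large numbers show that, uniformly on $[-1,1]^3$, the posterior density $p$ satisfies
$$\log p(t)=p_2(t)+\tfrac16\sigma\,E\nabla^3\ell(\vartheta_0,Y_1)[t,t,t]+o_P(\sigma).$$
The random polynomial $p_2$ is quadratic, and its nonconstant coefficients are tight. By Theorem 2.1, the posterior mass of the cube is bounded away from zero in probability. Hence $p\ge c$ on the cube with probability at least $1/2$. Direct differentiation gives
$$E\,\partial_\mu^3\ell(\vartheta_0,Y_1)=-e^{-3\lambda_0}(1+\xi_0)^2(1+4\xi_0)\Gamma(1+3\xi_0)\ne0 .$$

Suppose that $p\geq c$ on the cube and that a normal density $p^*$ satisfies $\int(\sqrt p-\sqrt{p^*})^2\le\epsilon^2\sigma^2$. By Chebyshev's inequality, $|\log p-\log p^*|\le C\epsilon\sigma$ on at least half of the cube. A cubic polynomial bounded by $\delta$ on half of the cube has all coefficients bounded by $C\delta$ (Brudnyi and Ganzburg, 1973). Since $\log p^*$ is quadratic, the coefficient of $t_1^3$ then gives $c\sigma\le C\epsilon\sigma+o_P(\sigma)$. For a small fixed $\epsilon$, this has probability tending to zero, which proves (a).

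*(b)* Define $\mathcal E_i$ as in Section 5.1, with the present $\sigma$. The events that $\mathcal E_i$ is the only one of $\mathcal E_1,\dots,\mathcal E_T$ to occur are disjoint. Moreover $\Pr(\mathcal E_i)\asymp\sigma^\alpha$ and $T\sigma^\alpha=T^{1-\alpha/2}\to0$. By symmetry, it suffices to prove that $\Pr(\kappa_1\ge c\mid\mathcal E_1)\ge c$.

Condition on $\mathcal E_1$, and let $Z^-$ be the likelihood ratio of $Y_2,\dots,Y_T$. By Theorem 2.1, the posterior based on these observations is within $o_P(1)$ of $N(\hat t,I(\vartheta_0)^{-1})$, where $\hat t$ is tight. The first observation multiplies this posterior by
$$k(t)=\exp\{\ell(\vartheta_0+\sigma t,Y_1)-\ell(\vartheta_0,Y_1)\}.$$
Put $y=\{\beta(\vartheta_0)-Y_1\}/\sigma\in[1,2]$ and $\mathbf e=\nabla\beta(\vartheta_0)$. For negative shape, the density is $e^{-\lambda}z^{1/|\xi|-1}\exp(-z^{1/|\xi|})$, where $z=|\xi|e^{-\lambda}\{\beta(\vartheta)-Y_1\}_+$. Since $\sigma\log\sigma\to0$, it follows that
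$$k(t)-(1+\mathbf e^\top t/y)_+^{\alpha-1}\to0$$
uniformly for $y\in[1,2]$ and $t$ in compact sets.

We next control the tails. Lemma 4.1(b) gives $k(t)\le e^{C|t|}$ for $|t|\le\eta_0/\sigma$. For every $t$,
$$E\{k(t)\mid\mathcal E_1\}\le1/\Pr(\mathcal E_1)\le C\sigma^{-\alpha}.$$
The factor $k$ is independent of $Z^-$. Jensen's inequality and (4.3), applied on dyadic shells up to radius $c/\sigma$ and then once outside that radius, give for large fixed $r$
$$E\Big\{\Big(\int_{\Theta_n\cap\{|t|\ge r\}}kZ^-\,dt\Big)^{1/2}\,\Big|\,\mathcal E_1\Big\}\le C\sum_{j\ge0}e^{C2^jr-c4^jr^2}+C\sigma^{-\alpha/2}e^{-c/\sigma^2}.$$
The right side tends to zero as $T\to\infty$ and then $r\to\infty$. Together with (4.4), this shows that the full posterior is within $o_P(1)$, in total variation, of the law with density proportional to
$$(y+\mathbf e^\top t)_+^{\alpha-1}\exp\{-\tfrac12(t-\hat t)^\top I(\vartheta_0)(t-\hat t)\}.$$

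For $(y,\hat t)$ in a compact set, these laws form a compact family in total variation. Each vanishes on a half-space, so none is normal. The normal laws form a closed set, and the family therefore lies at a positive distance from them. Tightness of $\hat t$ and the inequality $1-\mathcal A(P,Q)\ge\|P-Q\|_{\rm TV}^2/2$ complete the proof. ∎
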